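# The cost of a small penalty parameter in primal-dual Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper determines how the number of line search Newton iterations on a quadratic penalty subproblem depends on the penalty parameter $\mu$. The data are twice continuously differentiable, the penalty function is coercive, and the constraint Jacobian has constant, possibly deficient, rank near feasible points. The tolerance is fixed. The iterations start near a nonstationary feasible point, with a constraint violation $O(\mu^{1/2})$.

Under a curvature condition at this point, which holds on spheres and for orthogonality constraints, the primal-dual method takes $\Theta(\mu^{-1/2})$ iterations. No choice of step lengths that keeps the merit function bounded does better. The primal Newton method, with the same safeguard on the Hessian, takes $O(\mu^{-1/3})$ iterations. If $\mu$ is increased by the rule of Armand, Benoist, Omheni and Pateloup, and the initial multiplier is away from zero, the count falls to $\ln\ln(1/\mu)/\ln(3/2)+O(1)$. For exact line searches and a violation $o(\mu^{1/2})$, with full rank and curvature along the limiting trajectory, we also compute the constant in front of $\mu^{-1/2}$. The lower bound argument extends to line search SQP and to a feasible interior method.

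**Keywords** Equality constraints · Primal-dual method · Quadratic penalty · Line search · Iteration complexity

**Mathematics Subject Classification** 49M15 · 65K05 · 90C30 · 90C55 · 90C60

## 1 Introduction

This paper studies the cost of globalizing a primal-dual Newton method for the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$.

Near a regular solution, the primal-dual formulation is known to remove the difficulties caused by a small quadratic penalty parameter. Far from a solution the picture is different. Armand, Benoist, Omheni and Pateloup [1] report runs with 57234 and 706571 inner iterations, on problems that their code solves in a few hundred iterations once the parameter is allowed to increase. They prove that their increase rule preserves global convergence, but they quantify neither the slowdown nor the gain. We quantify both. It turns out that, in this regime, the primal-dual method with a fixed parameter is slower than the primal method that it was designed to replace.

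### 1.1 General scheme and main results

Let $A(x)$ be the Jacobian of $g$ and let $w=(x,y)$. The stationary points of $P_\mu=f+\|g\|^2/(2\mu)$ correspond to the zeros of
$$F(w,\mu)=\begin{pmatrix}\nabla f(x)+A(x)^\top y\\ g(x)-\mu y\end{pmatrix}. \tag{2}$$
A Newton direction $d=(p,\hat y-y)$ for this system satisfies
$$Hp+\nabla f(x)+A(x)^\top\hat y=0,\qquad A(x)p+g(x)=\mu\hat y, \tag{3}$$
where $H$ is a symmetric approximation to the Hessian of the Lagrangian. The step length is chosen by a line search on the merit function of Forsgren and Gill [8],
$$\varphi_\mu(w)=P_\mu(x)+\frac{\nu}{2\mu}\|g(x)-\mu y\|^2. \tag{4}$$

We count the iterations needed to bring $\|F\|$ below a fixed tolerance, starting from a point where $\|g\|=O(\mu^{1/2})$. Under the regularity conditions of Section 2 (Assumptions 1–3), the results are as follows.

| Method | Iterations | Further conditions |
|---|---|---|
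| Primal-dual, $\mu$ fixed | $O(\mu^{-1/2})$ | none (Theorem 1) |
| Primal-dual, $\mu$ fixed | $\Theta(\mu^{-1/2})$ | curvature at a nonstationary start (Corollary 1) |
| Primal, $\mu$ fixed | $O(\mu^{-1/3})$ | none (Theorem 1) |
| Primal-dual, rule of [1] | $\dfrac{\ln\ln(1/\mu)}{\ln(3/2)}+O(1)$ | same curvature, nonzero multiplier (Theorem 3) |

The lower bound holds on every problem that satisfies the curvature condition, including the minimization of a linear function on a circle. It follows from a statement about arbitrary step lengths (Theorem 2): a damped Newton–Lagrange method confined to a curved tube $\|g\|\le\delta$ needs at least a constant times $1/\delta$ steps. For exact line searches, and under stronger assumptions along the continuous SQP trajectory, Theorem 4 gives an asymptotic equivalent of the count.

The mechanism can be described informally. A step of length $\alpha$ creates a violation of order $\alpha^2$ and removes only the fraction $\alpha$ of the existing violation. Hence $\|g\|$ builds up to the order of $\alpha$, while the merit function tolerates only $\|g\|=O(\mu^{1/2})$. The primal Hessian contains the large multiplier $g/\mu$, which shortens the tangential part of the direction, so that less damping is needed. The rule of [1] keeps $g/\mu$ bounded. A step of length $\mu^{1/3}$ is then accepted, and it creates a violation of order $\mu^{2/3}$, which becomes the next value of the parameter.

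### 1.2 Related work and motivation

The ill-conditioning of the penalty Hessian was described by Murray [12]. Broyden and Attia [5] and Gould [10] showed how to overcome it in the linear algebra and in the local convergence. Primal-dual merit functions such as (4) are used in [1, 8, 9].

It has long been known, qualitatively, that a heavy penalty forces short steps along curved constraints. This is one motivation of the watchdog technique [6]. A related effect for damped Newton methods is discussed in [3], and similar stalls of interior methods motivated the dynamic updates of [2]. For the Levenberg–Marquardt method in a curved valley, Brooks [4] measured an iteration count that corresponds to $\mu^{-0.33}$ in our notation, in agreement with our bound for the primal method.

Complexity results for the quadratic penalty have mostly been upper bounds. El Bourkhissi and Necoara [7] obtain a bound of order $\mu^{-1/2}\varepsilon^{-2}$ for a linearized method, under a full rank assumption and the same condition on the starting point as ours. Goyens and Grapiglia [11] analyze first and second order inner solvers. Shi and Wang [13] prove lower bounds for first order methods on specially constructed instances. We know of no earlier result that gives the exact order in $\mu$ of the primal-dual line search method on a given problem, or any bound for the increase rule of [1].

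Section 2 describes the algorithms. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 contains the two asymptotic formulas, and Section 6 an example.

### 1.3 Notation

Norms are Euclidean, $B(w,r)$ is an open ball, and $\mathcal L(w)=f(x)+y^\top g(x)$. We omit the argument $x$ and the iteration index $i$, written as a superscript, when no confusion can arise. The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $i$, $\mu$ or $\nu$, and in Sections 2 and 3 they do not depend on the tolerance $\varepsilon$. We write $a\asymp b$ for $cb\le a\le Cb$. We also set
$$h=1+\|y\|,\qquad K=H+\frac1\mu A^\top A,\qquad \rho(\alpha)=g(x+\alpha p)-g(x)-\alpha A(x)p .$$

## 2 Algorithm description

### 2.1 Inner iteration

Choose $\omega\in(0,1)$, $\kappa\in(0,\frac12]$, $\bar\mu\in(0,1]$ and $\mu^0=\mu\in(0,\bar\mu]$. We compare three methods. The primal-dual methods (PD) and (PD+) use $\nu\in(0,1]$, which may depend on $\mu$. The primal method (P) uses $\nu=0$.

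**Algorithm 1 (Inner iteration)**

*Step 1.*
- (PD): set $\mu^i=\mu$.
- (PD+): for $i\ge1$, let $\hat\mu^i=\|g(x^i)\|/\|y^i\|$, with $\hat\mu^i=+\infty$ if $y^i=0$. Set $\mu^i=\max\{\hat\mu^i,\mu^{i-1}\}$ if $\hat\mu^i\le\bar\mu$, and $\mu^i=\mu^{i-1}$ otherwise.
- (P): set $\mu^i=\mu$ and replace $y^i$ by $g(x^i)/\mu$.

*Step 2.* Choose $H^i$ and compute $d^i$ from (3) at $(w^i,\mu^i)$. Let $D^i=-\nabla\varphi_{\mu^i}(w^i)^\top d^i$.

*Step 3.* Starting from $\alpha^i=1$, replace $\alpha^i$ by a value in $[\kappa\alpha^i,(1-\kappa)\alpha^i]$ until
$$\varphi_{\mu^i}(w^i+\alpha^id^i)\le\varphi_{\mu^i}(w^i)-\omega\alpha^iD^i .$$

*Step 4.* Set $w^{i+1}=w^i+\alpha^id^i$.

Method (PD+) is Algorithm 2 of [1]. In (P), the choice $H=\nabla^2_{xx}\mathcal L(w)$ gives $K=\nabla^2P_\mu(x)$, so (P) is Newton's method on the penalty function.

Let $\varepsilon\in(0,1]$. For (PD) and (PD+), let $N$ be the first $i\ge1$ with $\|F(w^i,\mu^{i-1})\|\le\varepsilon$, which is the test of [1]. For (P), let $N$ be the first $i$ with $\|F((x^i,\hat y^i),\mu)\|\le\varepsilon$. Our lower bounds hold whichever multiplier is used in the test.

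### 2.2 Assumptions

**Assumption 1** *The functions $f$ and $g$ are twice continuously differentiable, and $P_1$ has bounded sublevel sets.*

**Assumption 2** *The rank of $A$ is constant in a neighborhood of each feasible point.*

This allows redundant constraints, such as the constraint $g_1-g_1^2=0$ that is appended to a regular problem in the degenerate tests of [1].

**Assumption 3** *There are $\lambda,\Lambda>0$ such that $\|H\|\le\Lambda h$ and $K\succeq\lambda hI$ at every iteration.*

For bounded multipliers, these are the conditions on $H$ used in [1]. On a bounded set of points $x$, they are met by the inertia correction
$$H=\nabla^2_{xx}\mathcal L(w)+\sigma I,\qquad \sigma\ge0\text{ the smallest value such that }K\succeq\lambda hI. \tag{5}$$

Unless stated otherwise, the starting point satisfies, for a fixed $M$,
$$\|w^0\|\le M,\qquad \|g(x^0)\|\le M\mu^{1/2}. \tag{6}$$
Thus $\varphi_\mu(w^0)\le\Phi$ for a constant $\Phi$. Step 1 does not increase the merit function, because $\hat\mu^i$ minimizes the last term of (4) with respect to $\mu$ [1, Proposition 2]. Consequently
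$$P_{\mu^i}(x^i)\le\Phi,\qquad P_{\mu^i}(x^{i+1})\le\Phi,\qquad \sum_i\alpha^iD^i\le C. \tag{7}$$

### 2.3 Search direction and step length

**Lemma 1** *Let Assumptions 1 and 3 hold, let $0<\mu\le1$ and $P_\mu(x)\le\Phi$. Then*
$$\|g\|\le C\mu^{1/2},\qquad h\|p\|^2+\frac1\mu\|Ap\|^2\le C\,p^\top Kp\le C. \tag{8}$$
*If Assumption 2 also holds, then*
$$h\|p\|+\|\hat y\|\le C_1(1+h\mu^{1/2}). \tag{9}$$

*Proof* The point $x$ lies in the compact set $X=\{P_1\le\Phi\}$, on which $f$ is bounded. This gives the bound on $g$. Next, $\lambda h\|p\|^2\le p^\top Kp$ and
$$\|Ap\|^2/\mu=p^\top Kp-p^\top Hp\le(1+\Lambda/\lambda)\,p^\top Kp .$$
Eliminating $\hat y$ from (3) gives $p^\top Kp=-\nabla f^\top p-g^\top Ap/\mu\le C(p^\top Kp)^{1/2}$, and (8) follows.

By the constant rank theorem, near a feasible point there is a feasible $x'$ with $\|x'-x\|\le C\|g(x)\|$. Expanding $g(x')=0$ about $x$ gives
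$$\operatorname{dist}(g(x),\operatorname{Range}A(x))\le C\|g(x)\|^2. \tag{10}$$
By compactness, there is $\eta>0$ such that, for $x\in X$ with $\|g(x)\|\le\eta$, inequality (10) holds and the nonzero singular values of $A(x)$ are at least $c$. If $\|g(x)\|>\eta$, then $\mu\ge c$, and (9) follows from (8) and $\hat y=(g+Ap)/\mu$.

Otherwise, write $p=p_T+p_N$ with $p_T\in\ker A$ and $p_N\perp\ker A$. Then $\|p_N\|\le C\|Ap\|\le C\mu^{1/2}$. Multiplying the first equation of (3) by $p_T$ gives
$$\lambda h\|p_T\|^2\le p_T^\top Hp_T\le(C+\Lambda h\|p_N\|)\|p_T\| .$$
This proves the bound on $h\|p\|$. The same equation gives $\|A^\top\hat y\|\le C(1+h\|p\|)$, which bounds the component of $\hat y$ in $\operatorname{Range}A$. The orthogonal component of $\hat y$ equals that of $g/\mu$, and it is bounded by (8) and (10). □

With $e=g-\mu y$, the second equation of (3) reads $Ap-\mu(\hat y-y)=-e$. As in [1, Proposition 3], it follows that
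$$D=p^\top Kp+\frac\nu\mu\|e\|^2. \tag{11}$$

**Lemma 2** *Under Assumptions 1–3, the vectors $\hat y^i$ are bounded in all three methods, and the vectors $y^i$ are bounded in (PD) and (PD+). At every iteration,*
$$\|g\|/\mu\le C\big(1+(D/\mu)^{1/2}\big). \tag{12}$$

*Proof* In (P) we have $h\mu^{1/2}\le C$ by (8), so (9) bounds $\hat y$. In the other two methods, $y^{i+1}$ is a convex combination of $y^i$ and $\hat y^i$. Let $Y=\max\{M,2C_1\}$. As long as $\mu^i\le(1+Y)^{-2}$, induction with (9) gives $\|y^i\|,\|\hat y^i\|\le Y$. Once $\mu^i$ exceeds this threshold it stays above it, and $\hat y=(g+Ap)/\mu$ is bounded by (8). Finally, (12) follows from $g=\mu\hat y-Ap$, (8) and (11). □

**Lemma 3** *Under Assumptions 1 and 3, the accepted step length satisfies*
$$\alpha\ge c\min\Big\{\frac{h}{h+\|g\|/\mu},\ \Big(\frac{h^2\mu}{D}\Big)^{1/3}\Big\}.$$

*Proof* By (8), all trial points lie in a fixed compact set, so $\|\rho(\alpha)\|\le C\alpha^2\|p\|^2$. At a trial point, $g$ becomes $g+\alpha Ap+\rho$ and $e$ becomes $(1-\alpha)e+\rho$. Expanding the squares in (4) gives
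$$\varphi_\mu(w+\alpha d)-\varphi_\mu(w)+\alpha D\le C\alpha^2\|p\|^2\Big(1+\frac{\|g+\nu e\|}{\mu}\Big)+\alpha^2\,\frac{\|Ap\|^2+\nu\|e\|^2}{\mu}+\frac{2\|\rho\|^2}{\mu}.$$
We have $\|g+\nu e\|/\mu\le2\|g\|/\mu+\|y\|$ and $\|p\|^2\le D/(\lambda h)$. With (8) and (11), the right-hand side is at most
$$C\alpha^2D\,\frac{h+\|g\|/\mu}{h}+C\,\frac{\alpha^4D^2}{h^2\mu}.$$
This is at most $(1-\omega)\alpha D$ whenever $\alpha$ is below a small multiple of the stated minimum. The accepted step length is either $1$ or at least $\kappa$ times a rejected one. □

## 3 Global complexity analysis

**Theorem 1** *Let Assumptions 1–3 and (6) hold. Then*
$$N\le C\big(\varepsilon^{-2}+\varepsilon^{-1}\mu^{-1/2}\big)\quad\text{for (PD) and (PD+)},$$
$$N\le C\big(\varepsilon^{-2}+\varepsilon^{-4/3}\mu^{-1/3}\big)\quad\text{for (P)}.$$

*Proof* Consider (PD) and (PD+) first. Since $h$ is bounded, Lemma 3 and (12) give
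$$\alpha^i\ge c\min\{1,(\mu^i/D^i)^{1/2}\}. \tag{13}$$
By (3),
$$\nabla_x\mathcal L(w^{i+1})=(1-\alpha)\nabla_x\mathcal L(w^i)-\alpha Hp+\big[\nabla_x\mathcal L(x^{i+1},y^{i+1})-\nabla_x\mathcal L(x^i,y^{i+1})\big].$$
The second block of $F$ becomes $(1-\alpha)e+\rho$. Therefore
$$F(w^{i+1},\mu^i)=(1-\alpha^i)F(w^i,\mu^i)+\alpha^i\xi^i,\qquad\|\xi^i\|\le C\|p^i\|.$$

Put $R_i=\|F(w^i,\mu^i)\|^2$ and $R_i'=\|F(w^{i+1},\mu^i)\|^2$. Convexity of the squared norm and boundedness of the iterates yield
$$R_i'\le(1-\alpha^i)R_i+C\alpha^iD^i,\qquad R_{i+1}\le R_i'+C(\mu^{i+1}-\mu^i).$$
Summing and using (7), we get $\sum\alpha^iR_i\le C$. Since $R_i'\le R_i+CD^i$, it follows that
$$\sum_i\alpha^i(R_i'+D^i)\le C. \tag{14}$$
If $R_i'>\varepsilon^2$, then $R_i'+D^i\ge\max\{\varepsilon^2,2\varepsilon(D^i)^{1/2}\}$. By (13), the corresponding term of (14) is at least
$$c\min\{\varepsilon^2,\varepsilon(\mu^i)^{1/2}\}. \tag{15}$$
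As $\mu^i\ge\mu$, the first bound follows.

In (P), we have $F((x,\hat y),\mu)=-(Hp,Ap)$. Before termination, (8) thus gives $hD\ge c\varepsilon^2$. Here $h=1+\|g\|/\mu$, so (12) implies $D+D^{3/2}\mu^{-1/2}\ge c\varepsilon^2$. Hence $D\ge c\min\{\varepsilon^2,\mu^{1/3}\varepsilon^{4/3}\}$. The first term of the minimum in Lemma 3 is at least $\frac12$, so
$$\alpha D\ge c\min\{D,\mu^{1/3}(hD)^{2/3}\}\ge c\min\{\varepsilon^2,\mu^{1/3}\varepsilon^{4/3}\}.$$
The second bound now follows from (7). □

## 4 Lower bounds

### 4.1 Assumptions and basic results

We say that a vector $p\in\ker A(x)$ *bends* at a feasible point $x$ if
$$g''(x)[p,p]\ne0\qquad\text{and}\qquad g(x+tp)\neq0\quad\text{for all }t\in(0,1].$$
The second condition prevents a long step from landing on another part of the feasible set. For quadratic constraints it follows from the first.

From now on we fix $\bar w=(\bar x,\bar y)$ and the tolerance $\varepsilon$.

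**Assumption 4** *We have $g(\bar x)=0$ and $\varepsilon<\operatorname{dist}(\nabla f(\bar x),\operatorname{Range}A(\bar x)^\top)$. In addition, one of the following conditions holds.*

*(a) For some unit vector $u$, the Hessian of $u^\top g$ is positive definite everywhere.*

*(b) $H^i=H(w^i,\mu^i)$, where $H(w,\mu)$ tends, as $(w,\mu)\to(\bar w,0)$, to a matrix $\bar H$ that is positive definite on $\ker A(\bar x)$. The SQP step $\bar p$, which minimizes $\nabla f(\bar x)^\top p+\frac12p^\top\bar Hp$ on $\ker A(\bar x)$, bends at $\bar x$.*

Condition (a) holds when the variables lie on a sphere or form a matrix with orthonormal columns. It requires no continuity of the matrices $H^i$.

The limit in (b) exists for the choice (5), because the least eigenvalue of $\nabla^2_{xx}\mathcal L+A^\top A/\mu$ tends to the least eigenvalue of $\nabla^2_{xx}\mathcal L(\bar w)$ on $\ker A(\bar x)$. Indeed, the kernel of $A$ varies continuously, and a corresponding unit eigenvector $v$ satisfies $\|Av\|^2=O(\mu)$.

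**Lemma 4** *Let $f$ and $g$ be twice continuously differentiable, let $A$ have constant rank near $\bar x$, let Assumption 4 hold, and let $M>0$. There are $r,c>0$ and a unit vector $u$ with the following properties.*

*(i) $\|\nabla_x\mathcal L(x,y)\|>\varepsilon$ for all $x\in B(\bar x,r)$ and all $y$.*

*(ii) Suppose that $w\in B(\bar w,r)$, $\mu\le r$, $\|H\|,\|d\|\le M$, and that the first equation of (3) holds. If $\alpha\in[0,1]$ and $\|Ap\|,\|g(x+\alpha p)\|\le r$, then $u^\top\rho(\alpha)\ge c\alpha^2$.*

*Proof* Part (i) follows from the continuity of the projector onto $\operatorname{Range}A(x)^\top$. For (ii), recall that
$$\rho(\alpha)=\alpha^2\int_0^1(1-s)\,g''(x+s\alpha p)[p,p]\,ds .$$
In case (a), part (i) and (3) give $\|Hp\|>\varepsilon$. Hence $\|p\|\ge\varepsilon/M$ and the claim follows.

In case (b), take any sequence of admissible data with $r\to0$, and a limit point $(p,\hat y,\alpha)$. Then $\bar Hp+\nabla f(\bar x)+A(\bar x)^\top\hat y=0$ and $A(\bar x)p=0$, so $p=\bar p$. Moreover $g(\bar x+\alpha\bar p)=0$, so $\alpha=0$. The integral therefore tends to $\frac12g''(\bar x)[\bar p,\bar p]$, uniformly as $r\to0$. We take for $u$ the direction of this vector. □

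### 4.2 Arbitrary step lengths

For a sequence of step lengths, let $t_i=\alpha^0+\dots+\alpha^{i-1}$, with $t_0=0$.

**Theorem 2** *Under the hypotheses of Lemma 4, for every sufficiently small $r>0$ there is $c>0$ such that the following holds for all $\delta\in(0,r]$. Let $w^0\in B(\bar w,r/2)$ and $w^{i+1}=w^i+\alpha^id^i$, with arbitrary $\alpha^i\in[0,1]$. Suppose that, whenever $t_i<1$ and $w^0,\dots,w^i\in B(\bar w,r)$, the first equation of (3) holds and*
$$\mu^i\le r,\qquad\|H^i\|,\|d^i\|\le M,\qquad\|g(x^i)\|,\ \|g(x^{i+1})\|,\ \|A(x^i)p^i\|\le\delta .$$
*Then $\|\nabla_x\mathcal L(x^i,y)\|>\varepsilon$ for all $i\le c/\delta$ and all $y$.*

*Proof* Let $\tau=\min\{1,r/(2M)\}$. By induction, $w^i\in B(\bar w,r)$ as long as $t_i<\tau$. In view of Lemma 4(i), it suffices to bound from below the first index $j$ with $t_j\ge\tau$, if there is one. For $i<j$, Lemma 4(ii) gives
$$u^\top g(x^{i+1})\ge u^\top g(x^i)-\alpha^i\delta+c(\alpha^i)^2 .$$
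Summing, we obtain $c\sum_{i<j}(\alpha^i)^2\le\delta(2+t_j)\le4\delta$. The Cauchy–Schwarz inequality then gives $\tau^2\le j\sum_{i<j}(\alpha^i)^2\le4j\delta/c$. □

In the next statement, each bound is on the number of iterations before $\|\nabla_x\mathcal L(x^i,y)\|\le\varepsilon$ can hold for some $y$.

**Corollary 1** *Let Assumptions 1, 2 and 4 hold. Let $w^0$ be close enough to $\bar w$, let $\mu$ be fixed and small, and let $\pi$ be fixed and large. The step lengths are arbitrary numbers in $[0,1]$, subject only to the stated conditions. In (i)–(iii), the direction is given by (3) and Assumption 3 holds.*

*(i) If $\|g(x^i)\|\le M\mu^{1/2}$ for all $i$, then at least $c\mu^{-1/2}$ iterations are needed. This applies whenever $\varphi_\mu(w^i)$ stays below a constant. In particular, under (6), method (PD) satisfies $N\asymp\mu^{-1/2}$.*

*(ii) If $A(\bar x)$ has full row rank and $\varphi_\mu$ does not increase, then at least $c/(\|g(x^0)\|+\mu^{1/2})$ iterations are needed, whether or not (6) holds.*

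*(iii) If $g=(g_1,g_1-g_1^2)$ with $g_1$ scalar, and $\|\hat y^i\|\le M$ at every iterate, then at least $c\mu^{-1/2}$ iterations are needed, whatever merit function or filter is used.*

*(iv) Consider SQP, that is (3) with $\mu=0$. Let $A(\bar x)$ have full row rank, let $g(x^0)=0$, and let the matrices $H^i$ be bounded and uniformly positive definite on $\ker A(x^i)$. At least $c\pi$ iterations are needed if $f+\pi\|g\|$ does not increase. At least $c\pi^{1/2}$ are needed if $\mathcal L+\frac\pi2\|g\|^2$ does not increase.*

*(v) Consider the inequality $g(x)\le0$, with $m=1$, $f$ convex, $\nabla^2g\succ0$, $\nabla g(\bar x)\neq0$ and $\bar y>0$. Apply Newton's method to $\nabla_x\mathcal L(w)=0$, $-yg(x)=\mu$. If $|g(x^0)|\le M\mu$ and $g(x^i)<0$ for all $i$, then at least $c/\mu$ iterations are needed.*

*Proof* We verify the hypotheses of Theorem 2 in a fixed ball around $\bar w$.

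(i) In this ball, $h$ and $P_\mu(x^i)$ are bounded. Lemma 1 gives $\|d\|\le C$ and $\|Ap\|\le C\mu^{1/2}$, so we take $\delta=C\mu^{1/2}$. The upper bound for (PD) is Theorem 1.

(ii) and (iv). The matrix of (3) has a uniformly bounded inverse near $\bar w$ for small $\mu\ge0$. Hence $d^i$ and $w^{i+1}$ are bounded, and $\|Ap\|\le\|g\|+C\mu$. Monotonicity of the merit function then allows us to take $\delta=C(\|g(x^0)\|+\mu^{1/2})$, $\delta=C/\pi$ and $\delta=C\pi^{-1/2}$, respectively.

(iii) Eliminating $p$ from the second equation of (3) gives
$$g_1^2=\mu\big(\hat y_2-(1-2g_1)\hat y_1\big).$$
Thus $|g_1|\le C\mu^{1/2}$ at every iterate, and (i) applies.

(v) The Newton matrix is nonsingular at $\bar w$, so $d$ is bounded nearby. The second Newton equation is $Ap=-(\mu+g\hat y)/y$, so $|Ap|\le C(\mu+|g|)$. By convexity and feasibility,
$$|g(x^{i+1})|\le|g(x^i)|+C\alpha^i(\mu+|g(x^i)|).$$
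Gronwall's inequality gives $|g(x^{i+1})|\le C\mu$ as long as $t_i<1$. We take $\delta=C\mu$. □

Part (iii) concerns the degenerate problems of [1] built from one constraint. There, with $\mu$ fixed, a line search can avoid the slowdown only by letting the multiplier estimates become unbounded as $\mu\to0$.

## 5 Asymptotic analysis

### 5.1 Increasing penalty parameter

**Theorem 3** *Let Assumptions 1–4 and (6) hold, with $\bar y\ne0$. If $w^0$ is close enough to $\bar w$, then method (PD+) satisfies*
$$N=\frac{\ln\ln(1/\mu)}{\ln(3/2)}+O(1)\qquad\text{as }\mu\to0 .$$

*Proof* By Lemmas 1 and 2, the sequences $H^i$, $d^i$ and $D^i$ are bounded. Let $B=B(\bar w,r)$ be given by Lemma 4, with $r$ so small that $\|y\|\ge\|\bar y\|/2$ on $B$. Let $w^0\in B(\bar w,r/2)$.

We fix a small constant $\mu_*$, to be reduced finitely many times. The constants in Parts 1 and 2 do not depend on it. Call an index $i$ *early* if $w^0,\dots,w^i\in B$ and $\mu^i\le\mu_*$. The proof has three parts.

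*Part 1. One early iteration.* By (7) and (8), Lemma 4 applies at an early index. Hence
$$g(x^{i+1})=(1-\alpha^i)g(x^i)+\alpha^i\mu^i\hat y^i+\rho,\qquad\|\rho\|\asymp(\alpha^i)^2. \tag{16}$$
In particular, $\alpha^0\le C\mu^{1/4}$. If $i$ is early and $w^{i+1}\in B$, then $\hat\mu^{i+1}\le C(\mu^i)^{1/2}\le\bar\mu$. Therefore
$$\mu^{i+1}=\max\{\mu^i,\ \|g(x^{i+1})\|/\|y^{i+1}\|\}. \tag{17}$$

Now let $i\ge1$ be early. By (17) at the previous index, $\|g(x^i)\|\le\mu^i\|y^i\|$. Lemma 3 then gives $\alpha^i\ge c(\mu^i)^{1/3}$. The first two terms of (16) are $O(\mu^i)$, so for small $\mu_*$ we have $\|g(x^{i+1})\|\asymp(\alpha^i)^2$. The two quadratic terms of $\varphi_{\mu^i}(w^i)$ are also $O(\mu^i)$. The decrease of the merit function thus implies
$$\frac{\|g(x^{i+1})\|^2}{2\mu^i}\le f(x^i)-f(x^{i+1})+C\mu^i\le C\alpha^i .$$
Hence $(\alpha^i)^3\le C\mu^i$, and we have shown that
$$\alpha^i\asymp(\mu^i)^{1/3},\qquad\|g(x^{i+1})\|\asymp(\mu^i)^{2/3}.$$
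If $w^{i+1}\in B$, then (17) gives, for small $\mu_*$,
$$\mu^{i+1}\asymp(\mu^i)^{2/3},\qquad\mu^{i+1}\ge8\mu^i. \tag{18}$$

*Part 2. The iterates remain in $B$.* If $i$ is early, then (18) holds at the indices $1,\dots,i-1$. Therefore
$$\|w^{i+1}-w^0\|\le C\Big(\mu^{1/4}+\sum_{l=1}^i(\mu^l)^{1/3}\Big)\le C\big(\mu^{1/4}+2\mu_*^{1/3}\big)<r/2$$
for small $\mu_*$ and $\mu$. So $w^{i+1}\in B$, and (18) holds at every early $i\ge1$. It follows that there is a first index $j$ that is not early, and that $w^j\in B$ and $\mu^j>\mu_*$. Since $\mu^1\le C\mu^{1/2}$, we have $j\ge2$ for small $\mu$.

*Part 3. Counting.* Let $\ell_i=\ln(1/\mu^i)$. By (18), $|\ell_{i+1}-\frac23\ell_i|\le C_2$ for $1\le i<j$. Hence
$$\big|\ell_i-(2/3)^{i-1}\ell_1\big|\le3C_2\qquad(1\le i\le j).$$
Choose $\mu_*$ such that $\ell_*:=\ln(1/\mu_*)\ge3C_2+1$. From $\ell_{j-1}\ge\ell_*>\ell_j$ we get
$$(2/3)^{j-2}\ell_1\ge1,\qquad(2/3)^{j-1}\ell_1\le\ell_*+3C_2 .$$
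Since $\frac12\ell_0-C\le\ell_1\le\ell_0$, this gives $j=\ln\ell_0/\ln(3/2)+O(1)$.

By Lemma 4(i), $N>j$. For $i\ge j$ we have $\mu^i>\mu_*$, so (14) and (15) give $N-j\le C(\varepsilon^{-2}+\varepsilon^{-1}\mu_*^{-1/2})=O(1)$. □

### 5.2 Fixed penalty parameter

We now replace Step 3 of (PD) by an exact line search: $\alpha^i$ minimizes $\varphi_\mu(w^i+\alpha d^i)$ over $[0,1]$. The first two bounds of (7) remain valid.

**Assumption 5** *On an open set $U$ containing $\bar w$, the matrix $A$ has full row rank and $H^i=H(w^i,\mu)$. As $\mu\to0$, $H(\cdot,\mu)$ converges uniformly on $U$ to a locally Lipschitz function $H_0$ that is positive definite on $\ker A$. Let $d_0(w)$ be the direction given by (3) with $\mu=0$ and $H=H_0(w)$. We have $g(\bar x)=0$, the solution of*
$$\mathbf w'(t)=d_0(\mathbf w(t)),\qquad\mathbf w(0)=\bar w,$$
*stays in $U$ for $t\in[0,T]$, and $\mathbf x'(t)$ bends at $\mathbf x(t)$ for all these $t$.*

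Here $\mathbf x$ is the primal part of $\mathbf w$. It is feasible, because $\frac{d}{dt}g(\mathbf x)=-g(\mathbf x)$. Define
$$\theta=-\nabla f(\mathbf x)^\top\mathbf x'=\mathbf x'^\top H_0\mathbf x'>0,\qquad q=g''(\mathbf x)[\mathbf x',\mathbf x']\ne0 .$$
For $\beta\ge1$, consider the following system on $[0,T]$, in which $z$ is continuous with values in $\mathbb R^m$ and $S$ is continuous and nondecreasing:
$$z(0)=0,\quad z^\top q\ge0,\quad dz=-z\,dt+q\,dS,\quad2\beta\,z^\top q\,dS=(\theta+\beta\|z\|^2)\,dt. \tag{19}$$
The function $z$ will be the limit of the scaled violation $g/\mu^{1/2}$.

**Theorem 4** *Let Assumptions 1, 3 and 5 hold. Let $\mu\to0$ with $w^0\to\bar w$, $\|g(x^0)\|=o(\mu^{1/2})$ and $1+\nu\to\beta$. For (PD) with exact line search, let $N_T$ be the first $i$ with $t_i\ge T$. Then $w^i-\mathbf w(t_i)\to0$ uniformly for $i<N_T$. System (19) has a solution, its component $z$ is unique, and*
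$$\lim_{\mu\to0}\mu^{1/2}N_T=\int_0^T\frac{\beta\,z^\top q}{\theta+E}\,dt>0,\qquad\text{where } E(t)=\int_0^te^{s-t}\theta(s)\,ds .$$
*For $m=1$, the limit equals $\displaystyle\beta^{1/2}\int_0^T\frac{|q|\,E^{1/2}}{\theta+E}\,dt$.*

*Proof* All terms $o(1)$ below are uniform over the indices with $t_i<T$. The proof has four parts.

*Part 1. Convergence of the iterates.* Near the trajectory, $d^i=d_0(w^i)+o(1)$. Apply Lemma 4 at each point $\mathbf w(t)$, with a small enough tolerance, and take a finite subcover. In the resulting neighborhood, (7) and (8) give $(\alpha^i)^2\le C\|\rho\|\le C\mu^{1/2}$. The iteration is thus a perturbed Euler scheme, with vanishing steps, for a locally Lipschitz field. By Gronwall's inequality it stays in this neighborhood, and $w^i=\mathbf w(t_i)+o(1)$.

*Part 2. The scaled recursion.* Put
$$z^i=g(x^i)/\mu^{1/2},\qquad a^i=\alpha^i/\mu^{1/2},\qquad b^i=\alpha^ia^i/2,\qquad q^i=q(t_i).$$
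The quantities $z^i$ and $b^i$ are bounded. From (3) and Taylor's formula,
$$z^{i+1}-z^i=-\alpha^i(z^i+o(1))+b^i(q^i+o(1)). \tag{20}$$

Since $0<\alpha^i<1$, the derivative of the merit function along $d^i$ vanishes at $w^{i+1}$. Let
$$v=A(x^{i+1})p^i=\mu\hat y^i-g(x^i)+\alpha^i(q^i+o(1)).$$
As $v=o(1)$ and the multipliers are bounded, this derivative equals
$$-\theta(t_i)+(1+\nu)\,g(x^{i+1})^\top v/\mu+o(1).$$
Hence, for some $\tilde q^i=q^i+o(1)$,
$$\beta a^i(z^{i+1})^\top\tilde q^i=\theta(t_i)+\beta(z^{i+1})^\top z^i+o(1).$$
The right-hand side is bounded, so $b^i(z^{i+1})^\top\tilde q^i=O(\alpha^i)$. With (20), this gives $(z^{i+1})^\top(z^{i+1}-z^i)=o(1)$. Therefore
$$\beta a^i(z^{i+1})^\top\tilde q^i=\theta(t_i)+\beta\|z^{i+1}\|^2+o(1). \tag{21}$$
The right-hand side of (21) is bounded away from zero. Thus $a^i\ge c$, so $N_T$ is finite. Also $(z^{i+1})^\top\tilde q^i>0$. Since $z^0=o(1)$ and $q$ is continuous, we obtain $(z^i)^\top q^i\ge-o(1)$ for all $i$.

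*Part 3. Compactness.* Let $\varpi$ be a modulus of continuity of $q$. Consider consecutive indices $l,\dots,k$ with $t_k-t_l\le\tau$, and put $S_i=b^l+\dots+b^i$. For $\tau$ below a fixed constant and $\mu$ small, summing (20) gives
$$(z^{i+1})^\top q^l\ge cS_i-C\tau-o(1)\qquad(l\le i\le k).$$
First, this shows that $S_k\le C$. Next, multiply by $b^i$ and sum over $i$. We have $\sum b^iS_i\ge S_k^2/2$. On the left, we replace $q^l$ by $\tilde q^i$ and use $b^i(z^{i+1})^\top\tilde q^i=O(\alpha^i)$. The result is
$$S_k^2\le C(\tau+\varpi(\tau))+o(1).$$

The step functions $t\mapsto\sum_{t_i<t}b^i$ are therefore bounded and asymptotically equicontinuous. By (20), so are the step functions equal to $z^i$ on $[t_i,t_{i+1})$. Every sequence $\mu\to0$ thus has a subsequence along which they converge uniformly to continuous functions $S$ and $z$. Summing (20), and summing (21) multiplied by $\alpha^i$, we find in the limit that $(z,S)$ solves (19).

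*Part 4. Uniqueness and counting.* For any solution of (19),
$$d(\beta\|z\|^2)=(\theta-\beta\|z\|^2)\,dt,$$
so $\beta\|z\|^2=E$. Let $\psi=(\theta+E)/(2\beta)>0$. Take two solutions and put $s_j=z_j^\top q$ for $j=1,2$. From $s_j\,dS_j=\psi\,dt$ we get $s_j>0$ almost everywhere and $dS_j\ge(\psi/s_j)\,dt$. Consequently
$$\tfrac12\,d\|z_1-z_2\|^2\le(s_1-s_2)(dS_1-dS_2)\le\psi\Big(2-\frac{s_1}{s_2}-\frac{s_2}{s_1}\Big)dt\le0 .$$
Thus $z$ is unique, and the whole family of step functions converges to it. Finally, by (21),
$$\mu^{1/2}N_T=\sum_{i<N_T}\frac{\alpha^i}{a^i}=\sum_{i<N_T}\alpha^i\,\frac{\beta(z^{i+1})^\top\tilde q^i}{\theta(t_i)+\beta\|z^{i+1}\|^2+o(1)},$$
which converges to the stated integral. For $m=1$ we have $zq=|q|(E/\beta)^{1/2}$. □

If $H_0=\nabla^2_{xx}\mathcal L$, then $\nabla_x\mathcal L(\mathbf w(t))=e^{-t}\nabla_x\mathcal L(\bar w)$. The theorem then also gives the limit of $\mu^{1/2}N$, with $T=\ln(\|\nabla_x\mathcal L(\bar w)\|/\varepsilon)>0$, provided Assumption 5 holds on a slightly longer interval.

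## 6 Example and discussion

The separation between the three methods does not come from the inertia correction. Let $n=2$, $f(x)=-x_1$ and $g(x)=(\|x\|^2-1)/2$. Take $\|\bar x\|=1$ with $0<\bar x_1<1$, take $\bar y>0$ and $\varepsilon<|\bar x_2|$, and start from
$$x^0=(1+2\mu\bar y)^{1/2}\bar x,\qquad y^0=\bar y .$$
Use the exact Hessian $H=yI$. Since $g(x^0)=\mu y^0$, the three methods compute the same first direction. Equations (3) give
$$\hat y=\frac{x_1+yg}{\|x\|^2+\mu y},\qquad g(x^{i+1})\ge(1-\alpha)g+\alpha\mu\hat y .$$
For $y>0$, the value $\hat y$ is a weighted mean of $x_1/\|x\|^2$ and $g/\mu$. For small $\mu$, the decrease of the merit function keeps $x$ bounded and $x_1\ge\bar x_1/2$. An increase of the parameter in Step 1 makes $g/\mu$ equal to $y$. By induction, $y$ and $g/\mu$ stay above a positive constant in all three methods.

Assumptions 1–4 therefore hold with unmodified Newton directions. The iteration counts are $\Theta(\mu^{-1/2})$ for (PD), $O(\mu^{-1/3})$ for (P), and $\ln\ln(1/\mu)/\ln(3/2)+O(1)$ for (PD+).

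For moderate multipliers, the code of [1] imposes a floor of about $5\cdot10^{-11}$ on the parameter. At this value, $\mu^{-1/2}\approx1.4\cdot10^5$ and $\ln\ln(1/\mu)/\ln(3/2)\approx8$. The first figure has the order of magnitude of the two long runs quoted in the introduction. This comparison is only indicative, since we have neither rerun these problems nor checked our assumptions on them.

The results have three limits.

- They concern one sequence of inner iterations. Method (PD+) ends with a larger parameter, which the outer iteration of [1] accepts and later reduces.
- The bounds for (PD) and (PD+) are shown to be sharp in $\mu$, not in $\varepsilon$.
- The lower bounds apply to steps along the Newton direction with a common primal and dual step length. They do not cover second order corrections, curved searches or trust regions.
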